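# Loopy Belief Propagation and the Local Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

We study loopy belief propagation (LBP) started from uniform messages, on models whose computation tree may carry several Gibbs measures. We show that the Dobrushin condition of Tatikonda and Jordan remains sufficient, with the same constant, when the strength of a potential is measured in a weaker, partly mean-square, sense. Hard constraints are allowed. We then determine the largest violation probability that guarantees convergence for constraints of order $k$ and degree $\Delta$. The answer is exact for $k\ge15\Delta$, and asymptotically exact as $\Delta\to\infty$, uniformly in $k$.

## 1 Introduction

Loopy belief propagation (LBP) estimates the marginals of a Gibbs measure by running, on a graph with cycles, a recursion that is exact on trees. Tatikonda and Jordan [17] proved that it converges when the computation tree has only one Gibbs measure. For pairwise potentials they deduced the test

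$$\max_i\sum_{A\ni i}\delta(\Phi_A)<2,\qquad \delta(\Phi)=\max\Phi-\min\Phi. \tag{1}$$

Ihler, Fisher and Willsky [5] and Mooij and Kappen [13] sharpened this test, the latter to a spectral radius condition. These criteria control every initialization, so they cannot hold when LBP has several fixed points. There are also results for particular models, including ferromagnets with multiple phases [9] and hard-core models [3, 7].

A second line of work concerns constraints that are each violated with probability at most $p$. Liu, Wang, Yin, Zhang and Zhou [10] prove decay of correlations when $4ep(D+1)^2\le1$, where $D$ is the dependency degree; see also [6]. Their subject is the true measure on an arbitrary graph. If constraints have $k$ nodes and each node lies in $\Delta$ constraints, then on the computation tree their hypothesis requires $p=O(k^{-2}\Delta^{-2})$.

We use the local lemma to confine the messages to a convex set, and we prove contraction on that set only. This gives four results, all for uniform initial messages.

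- First, (1) remains sufficient when $\delta$ is replaced by a strength $\delta^*\le\delta$ that can be small even when $\delta=\infty$. The spectral form of this result contains the pairwise spectral condition of [13] (Propositions 4.1 and 4.2).

- Second, we give an explicit mean-square test for potentials of any order (Proposition 4.4).

- Third, we show that these tests can hold in the presence of multiple phases. For example, LBP converges on every $k$-SAT formula of degree at most $2^k/(20k)$ (Section 6).

- Finally, we find the convergence threshold in terms of $p$. With $d=\Delta-1$ it is $(1+o(1))\hat p$ as $\Delta\to\infty$, uniformly in $k$, where
$$\hat p=r_*(1-dr_*)^{k-1},\qquad r_*=\min\left\{\frac1{kd},\ \frac{e^2k}{2(k-1)d^2}\right\}. \tag{2}$$
For $k\ge15\Delta$ it equals $\hat p$ (Proposition 5.1). This exceeds the range of [10] by a factor of order $k\min(k,\Delta)$.

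Several tools are borrowed. The confinement argument and the trees in Section 5.2 follow the local lemma recursion [4, 14, 15]. Proposition 3.3 uses the Efron–Stein decomposition [2]. Differentiating the update in a suitable norm follows [13]. The square-root weights and the bound $ae^{-a}\le1/e$ in Section 5.1 adapt ideas used for repulsive gases [11, 16]. Our oscillating examples are built on the hard-core recursion [8].

## 2 Background and the LBP Algorithm

This section fixes the model, the algorithm and the notation.

### 2.1 Finite Gibbs Measures

Let $S$ be a finite set of nodes with finite alphabets $\mathcal X_i$. We absorb the self-potential at $i$ into a strictly positive probability measure $\lambda_i$, and put $\lambda=\prod_i\lambda_i$. We write $\lambda(\cdot)$ for expectation, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\lambda)$.

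**Definition 2.1** *A potential is a family of functions $\Phi_A:\prod_{i\in A}\mathcal X_i\to[0,\infty]$, indexed by some subsets $A\subset S$ with $|A|\ge2$. Its Gibbs measure is proportional to $e^{-\sum_A\Phi_A}\lambda$. Its order is the largest $|A|$, and its degree is the largest number of sets containing one node. We put*

$$f_A=1-e^{-\Phi_A},\qquad p_A=\lambda(f_A),\qquad \sigma_A=\|f_A\|.$$

Nonnegativity is only a normalization, since constants can be added to $\Phi_A$. We have $\sigma_A^2\le p_A\le\sigma_A$. For a hard constraint, $f_A$ is the indicator of violation and $p_A$ is its probability.

### 2.2 Loopy Belief Propagation Algorithm

We write the message from $A$ to $i\in A$ as a multiple of $1-g_{A,i}$, where $g_{A,i}:\mathcal X_i\to[0,1]$. The *cavity density* of $j$ toward $A$ is

$$\rho_{j,A}=\frac{w_{j,A}}{Z_{j,A}},\qquad w_{j,A}=\prod_{B\ni j,\,B\ne A}(1-g_{B,j}),\qquad Z_{j,A}=\lambda_j(w_{j,A}).$$

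**Definition 2.2** *LBP is the iteration of the map $g\mapsto g'=F(g)$ given by*

$$g'_{A,i}(x_i)=\int f_A(x_A)\prod_{j\in A\setminus i}\rho_{j,A}(x_j)\,\lambda_j(dx_j).$$

*The belief at $i$ is proportional to $\lambda_i\prod_{A\ni i}(1-g_{A,i})$. We say that LBP converges if, started from $g=0$, all normalizing constants are positive and the normalized messages have a limit.*

This is the usual parallel, undamped algorithm with uniform initial messages.

### 2.3 The Computation Tree

The computation tree consists of the non-backtracking walks from a root node, with the potentials copied from the original graph. After $n$ iterations the belief at the root is its exact marginal on the tree of depth $n$ [17]. Uniform initial messages correspond to the free boundary condition. Thus we need a limit for one sequence of boundary conditions, while uniqueness of the Gibbs measure concerns all of them.

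## 3 Convergence of LBP and the Local Lemma

We first describe a set that the messages never leave.

**Definition 3.1** *Given numbers $r_A\ge0$, put $z_{j,A}=1-\sum_{B\ni j,B\ne A}r_B$. The family $r$ is a certificate if $\sum_{B\ni j}r_B<1$ for every $j$, and*

$$p_A\le r_A\prod_{j\in A\setminus i}z_{j,A}\qquad\text{whenever } i\in A.$$

*The admissible set is $\mathcal G=\{g:0\le g\le1,\ \lambda_i(g_{A,i})\le r_A\text{ for all }i\in A\}$.*

**Proposition 3.1** *The set $\mathcal G$ is convex and compact, contains $0$, and satisfies $F(\mathcal G)\subset\mathcal G$. On $\mathcal G$ all normalizing constants are positive, and $\|\rho_{j,A}\|^2\le\max\rho_{j,A}\le1/z_{j,A}$.*

**Proof:** The inequality $\prod_B(1-g_B)\ge1-\sum_Bg_B$ gives $Z_{j,A}\ge z_{j,A}$, and also shows that the beliefs are defined. Since $w\le1$, the density bound follows. Hence $\lambda_i(g'_{A,i})\le p_A/\prod_{j\in A\setminus i}z_{j,A}\le r_A$. □

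**Proposition 3.2** *Suppose $\|F^ng-F^n\tilde g\|_\infty\le C\kappa^n$ for all $g,\tilde g\in\mathcal G$, where $\kappa<1$. Then LBP converges geometrically from every point of $\mathcal G$ to the only fixed point in $\mathcal G$.*

**Proof:** Taking $\tilde g=Fg$ shows that every orbit is Cauchy. Its limit is fixed because $F$ is continuous. The hypothesis rules out a second fixed point. □

To verify the hypothesis we start LBP on the segment $(1-\tau)g+\tau\tilde g$, bound the $\tau$-derivative of the $n$th iterate, and integrate. A dot denotes this derivative.

### An Orthogonality Estimate

Fix $A$ and probability densities $\rho_j$, $j\in A$, and let $R=\prod_j\|\rho_j\|$. For a family $u=(u_j)_{j\in A}$ of functions $u_j(x_j)$ put

$$|u|=\Big(\sum_j\|u_j\|^2\Big)^{1/2},\qquad u^{\parallel}=\sum_j\frac{|\langle u_j,\rho_j\rangle|}{\|\rho_j\|}.$$

For $m$ such families define

$$T(u^1,\dots,u^m)=\sum_{j_1,\dots,j_m\text{ distinct}}u^1_{j_1}\cdots u^m_{j_m}\prod_{l\notin\{j_1,\dots,j_m\}}\rho_l.$$

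**Proposition 3.3** *We have*

$$\|T(u,v)\|^2\le R^2\Big[2\big(1-\tfrac1{|A|}\big)|u|^2|v|^2+\big(u^\parallel|v|+v^\parallel|u|\big)^2+\big(u^\parallel v^\parallel\big)^2\Big]. \tag{3}$$

*Also $\|T(u^1,\dots,u^m)\|\le C_mR\prod_l\big(|u^l|+(u^l)^\parallel\big)$, where $C_m$ depends only on $m$.*

**Proof:** Divide every function of $x_j$ by $\|\rho_j\|\ge1$. This divides $T$ by $R$ and does not increase $|u|$ or $u^\parallel$. So we may assume that the $\rho_j$ are unit vectors.

Split $u_j$ and $v_j$ into a multiple of $\rho_j$ and an orthogonal part, and let $\alpha_j$ and $\beta_j$ be the norms of the orthogonal parts. Group the terms of $T(u,v)$ by the set of coordinates carrying an orthogonal part. Different groups are orthogonal.

The empty set contributes norm at most $u^\parallel v^\parallel$. The singletons together contribute at most $u^\parallel|v|+v^\parallel|u|$. The pairs contribute squared norm at most

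$$\sum_{i<j}(\alpha_i\beta_j+\alpha_j\beta_i)^2=\sum_i\alpha_i^2\sum_j\beta_j^2+\Big(\sum_i\alpha_i\beta_i\Big)^2-2\sum_i\alpha_i^2\beta_i^2.$$

Now use $\sum\alpha_i^2\beta_i^2\ge(\sum\alpha_i\beta_i)^2/|A|$ and Cauchy–Schwarz to get (3).

For the second claim, scale so that $|u^l|+(u^l)^\parallel=1$ for each $l$. The function $T$ is the coefficient of $t_1\cdots t_m$ in $\prod_j(\rho_j+\sum_lt_lu^l_j)$. For complex $t_l$ of modulus one, this product has squared norm at most $e^{2m+m^2}$. Extract the coefficient by averaging over the $t_l$. □

We will estimate $u^\parallel$ through angles in $L^2(\lambda_j)$. If $0\le\phi\le1$ and $\lambda_j(\phi)\ge1-y>0$, then $\cos^2\angle(\phi,1)=\lambda_j(\phi)^2/\lambda_j(\phi^2)\ge1-y$. Hence

$$\sin\angle(\phi,1)\le\sqrt y. \tag{4}$$

The sine of the angle between two lines obeys the triangle inequality. Also, $u_j\perp\phi$ implies $|\langle u_j,\rho_j\rangle|/\|\rho_j\|\le\|u_j\|\sin\angle(\rho_j,\phi)$.

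## 4 Mean-Square Conditions

### 4.1 Pairwise Potentials

Split each pair potential as $\Phi_{ij}=\Phi^0_{ij}+\Phi^1_{ij}$, with $\Phi^0_{ij}$ real-valued and $\Phi^1_{ij}\in[0,\infty]$. In this subsection $f_{ij}$, $p_{ij}$ and $\sigma_{ij}$ refer to $\Phi^1_{ij}$. Let

$$\Gamma_{ij}=\max_{x,x',y,y'}\big[\Phi^0_{ij}(x,y)+\Phi^0_{ij}(x',y')-\Phi^0_{ij}(x,y')-\Phi^0_{ij}(x',y)\big].$$

The Mooij–Kappen strength of $\Phi^0_{ij}$ is $N_{ij}=\tanh(\Gamma_{ij}/4)\le\delta(\Phi^0_{ij})/2$. Put $\bar\delta=\max_i\sum_j\delta(\Phi^0_{ij})$ and $\bar p=\max_i\sum_jp_{ij}$, and write $\partial j$ for the neighbors of $j$.

**Proposition 4.1** *Let $M>0$ satisfy $M(1-M\bar p)\ge e^{\bar\delta}$. Let $\mathbf C$ be the matrix on directed edges with entries*

$$\mathbf C_{(j,i),(l,j)}=N_{ij}+4M^2\sigma_{ij}\qquad(l\in\partial j\setminus i)$$

*and zeros elsewhere. If $\mathbf C$ has spectral radius less than one, then LBP converges geometrically.*

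**Proof:** Represent the message from $j$ to $i$ as $e^{\ell_{ji}}(1-g_{ji})$, with $\ell_{ji}$ taken modulo constants. Consider the convex set of states with

$$\delta(\ell_{ji})\le\delta(\Phi^0_{ij}),\qquad 0\le g_{ji}\le1,\qquad\lambda_i(g_{ji})\le Mp_{ij}.$$

It contains the uniform messages.

Fix $(j,i)$ and drop the indices on $f,\Phi^0,\Gamma,N,\sigma$. Put $U=\sum_{l\in\partial j\setminus i}\ell_{lj}$ and $w=\prod_{l\in\partial j\setminus i}(1-g_{lj})$. The LBP update is represented by

$$\ell'(x)=\log\lambda_j\big(e^{U-\Phi^0(x,\cdot)}w\big),\qquad g'(x)=\lambda_j\big(f(x,\cdot)h_xw\big),$$

where $h_x=e^{U-\Phi^0(x,\cdot)-\ell'(x)}$. We have $\lambda_j(h_xw)=1$, $\lambda_j(w)\ge1-M\bar p$ and $\delta(\log h_x)\le\bar\delta$. Therefore $h_x\le M$. It follows that our set of states is invariant, and that $g'(x)\le M\|f(x,\cdot)\|$.

Differentiating gives

$$\dot\ell'(x)=\lambda_j(h_xw\dot U)+\lambda_j(h_x\dot w),$$

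$$\dot g'(x)=\lambda_j\big((f(x,\cdot)-g'(x))\,h_x(w\dot U+\dot w)\big).$$

The ratio $h_x/h_{x'}$ has mean one under $h_{x'}w\lambda_j$, and takes values in an interval $[c,ce^\Gamma]$. That interval therefore contains $1$, and

$$|h_x-h_{x'}|\le M(1-e^{-\Gamma})\le4MN.$$

By convexity, the total variation distance between $h_xw\lambda_j$ and $h_{x'}w\lambda_j$ is at most $(ce^\Gamma-1)(1-c)/(c(e^\Gamma-1))$, or zero if $\Gamma=0$. This bound is largest at $c=e^{-\Gamma/2}$, where it equals $N$. Hence

$$\delta(\dot\ell')\le N\big(\delta(\dot U)+4M\|\dot w\|\big).$$

The term of $\dot g'(x)$ containing $\dot U$ is a covariance, and has modulus at most $g'(x)\delta(\dot U)$. The other term has modulus at most $M(\|f(x,\cdot)\|+g'(x))\|\dot w\|$. Since $M\ge1$,

$$\|\dot g'\|\le M\sigma\big(\delta(\dot U)+4M\|\dot w\|\big).$$

Finally, $\|\dot w\|\le\sum_l\|\dot g_{lj}\|$. Thus the vector $E_{ji}=\delta(\dot\ell_{ji})+4M\|\dot g_{ji}\|$ satisfies $E'\le\mathbf CE$, and decays geometrically. Conclude as in Proposition 3.2. The limit can be normalized because $M\bar p<1$. □

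When $\Phi^1=0$ we may take $M=e^{\bar\delta}$, and all positive initial messages enter the invariant set after one step. This recovers the pairwise spectral condition of [13].

**Definition 4.1** *The reduced strength of a pair potential is*

$$\delta^*(\Phi)=\inf\Big\{\delta(\Phi^0)+512\,\big\|1-e^{\Phi^0-\Phi}\big\|\ :\ \Phi^0\le\Phi,\ \Phi^0\text{ real-valued}\Big\}.$$

**Proposition 4.2** *If $\max_i\sum_j\delta^*(\Phi_{ij})<2$, then LBP converges geometrically.*

**Proof:** Choose splittings with $\sum_j(\delta(\Phi^0_{ij})+512\sigma_{ij})<2$ for all $i$. Then $\bar\delta<2$ and $\bar p<1/256$. We may take $M=8$, because $8(1-1/32)>e^2$. Every column sum of $\mathbf C$ is at most $\max_j\sum_i(\delta(\Phi^0_{ij})/2+256\sigma_{ij})<1$. □

The choices $\Phi^0=\Phi$ and $\Phi^0=0$ show that $\delta^*(\Phi)\le\min\{\delta(\Phi),\,512\|1-e^{-\Phi}\|\}$. So (1) implies the new condition. The new condition also tolerates arbitrarily large penalties on rare configurations.

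### 4.2 Potentials of Any Order

Given a certificate, let $z=\min z_{j,A}$ and put

$$M_A=\prod_{j\in A}z_{j,A}^{-1},\qquad b_A=\Big(\sum_{j\in A}(1-z_{j,A})\Big)^{1/2},\qquad a_A=b_A+\sqrt{|A|r_A}.$$

Let $q_A$ be the largest value of $1/\lambda_i(x)$ over $i\in A$ and $x\in\mathcal X_i$. Define

$$\gamma_A=\min\Big\{\sigma_A\sqrt{M_A\big(2+(a_A+b_A)^2+a_A^2b_A^2\big)},\ \ q_A|A|M_Ap_A\Big\}.$$

**Proposition 4.3** *LBP converges geometrically if*

$$\kappa=z^{-3/2}\max_{(i,A):\,i\in A}\ \sum_{B\ni i,\,B\ne A}\gamma_B<1.$$

**Proof:** Discard the sets with $f_A=0$. Let $D_{A,i}$ be the $L^2$ distance from $\dot g_{A,i}$ to the line spanned by $1-g_{A,i}$.

Consider first the density $\rho=\rho_{j,A}$. Write $\dot g_{B,j}=c_B(1-g_{B,j})+u_B$ with $\|u_B\|=D_{B,j}$. The $c_B$ only rescale $w$. Therefore $\dot\rho=(v-\rho\lambda_j(v))/Z$ for a function $v$ with $|v|\le\sum_B|u_B|$ pointwise. Writing $v=c+v_0$ with $v_0\perp1$, we get

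$$\|v-c\rho\|\le\|v_0\|+|c|\,\|\rho-1\|\le\|v\|\,\|\rho\|.$$

Consequently

$$\|\dot\rho_{j,A}\|\le z^{-3/2}\sum_{B\ni j,\,B\ne A}D_{B,j}. \tag{5}$$

Next fix $A$, and take $u_i\perp1-g'_{A,i}$ with $|u|\le1$. Then

$$\sum_i\langle\dot g'_{A,i},u_i\rangle=\langle f_A,T(u,\dot\rho)\rangle.$$

Since $\dot\rho_j\perp1$, (4) gives $\dot\rho^\parallel\le b_A|\dot\rho|$. Two applications of (4) give $u^\parallel\le a_A$. Also $R^2\le M_A$.

We bound the pairing in two ways. One is $\sigma_A\|T\|$, together with (3). The other is $p_A\|T\|_\infty\le p_AM_Aq_A|A|\,|\dot\rho|$. Taking the supremum over $u$ yields

$$\sum_{i\in A}(D'_{A,i})^2\le\gamma_A^2\sum_{j\in A}\|\dot\rho_{j,A}\|^2. \tag{6}$$

Let $P=\sum_A\gamma_A^{-1}\sum_iD_{A,i}^2$. By (5), (6) and Cauchy–Schwarz,

$$P'\le z^{-3}\sum_A\sum_{j\in A}\gamma_A\Big(\sum_{B\ni j,B\ne A}\gamma_B\Big)\Big(\sum_{B\ni j,B\ne A}\frac{D_{B,j}^2}{\gamma_B}\Big)\le\kappa^2P.$$

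By (5), $\dot\rho$ decays geometrically. So does $\dot g'$, which is a bounded linear function of $\dot\rho$. Apply Proposition 3.2. □

**Proposition 4.4** *LBP converges geometrically if*

$$\max_A\sum_{i\in A}\sum_{B\ni i}p_B\le\frac14\qquad\text{and}\qquad\max_i\sum_{A\ni i}\min\{\sigma_A,\ q_A|A|p_A\}\le\frac1{10}.$$

*For pairwise potentials the second inequality implies the first.*

**Proof:** Take $r_A=2p_A$. Then $b_A^2+|A|r_A\le1/2$, so $\prod_jz_{j,A}\ge1/2$ and $r$ is a certificate. We have $z\ge1/2$, $M_A\le2$, $b_A^2\le1/2$ and $a_A\le1$. Thus $\gamma_A\le\sqrt{11}\min\{\sigma_A,q_A|A|p_A\}$, and $\kappa\le\sqrt{88}/10<1$. The last claim holds because the minimum is at least $p_A$. □

## 5 The Sharp Threshold

Let $k\ge2$, $\Delta\ge3$ and $d=\Delta-1$. Define $p^*(k,\Delta)$ as the supremum of those $p$ for which LBP converges on every potential of order at most $k$ and degree at most $\Delta$ with all $p_A\le p$. Alphabets and self-potentials are unrestricted. Recall $\hat p$ and $r_*$ from (2).

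**Proposition 5.1** *The following hold.*

*(a) If $k\ge15\Delta$, then $p^*(k,\Delta)=\hat p=(k-1)^{k-1}/(k^kd)$, and LBP also converges at this value.*

*(b) As $\Delta\to\infty$, $\ \sup_{k\ge2}|p^*(k,\Delta)/\hat p-1|\to0$.*

For fixed $k$, part (b) gives $p^*\sim e^2k/(2(k-1)\Delta^2)$. The two branches of (2) meet near $k=2\Delta/e^2$.

### 5.1 Convergence Below the Threshold

Suppose first that $k\ge15\Delta$ and $p_A\le\hat p$. Use the certificate $r_A=r_*=1/(kd)$. Then $z\ge1-1/k$, $b_A\le1$, $a_A\le2$ and $M_A\sigma_A^2\le1/((k-1)d)$. Proposition 4.3 applies, since

$$\kappa^2\le\frac{15dk^3}{(k-1)^4}\le\frac{15d}{k-4}<1.$$

The remaining orders need a finer norm.

**Proposition 5.2** *Fix $\epsilon\in(0,1/2)$. For all large $\Delta$ and all $2\le k<15\Delta$, LBP converges geometrically if the order is at most $k$, the degree is at most $\Delta$, and all $p_A\le(1-\epsilon)\hat p$.*

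**Proof:** Put $r=(1-\epsilon)r_*$, $z=1-dr$ and $p=rz^{k-1}$. Then $p\ge(1-\epsilon)\hat p$, and $r_A=r$ is a certificate whenever all $p_A\le p$. Note that $r$ is of order $d^{-2}$, that $kdr\le1$, and that $z^{-k}\le4$. All asymptotic notation refers to $d\to\infty$, and is uniform in $k$, the potential and the admissible messages.

We assume for now that $0<f_A<1$ and $0<g<1$. Set

$$t=d^{-5/4},\qquad s=d^{-7/8},\qquad L=\log d,\qquad\omega(g)=\min\{(g/t)^2,\ 1,\ s/g\}.$$

Define

$$\eta=\frac{\dot g^2}{g(1-g)},\qquad P=\sum_A\sum_{i\in A}\lambda_i\big(\omega(g_{A,i})\,\eta_{A,i}^2\big).$$

We will show that $P'\le(1-\epsilon+o(1))P$.

**Step 1: the update at a node.** Fix $j\in A$, and let $B$ range over the at most $d$ other sets containing $j$. Pointwise on $\mathcal X_j$, put

$$a=\sum_Bg_B,\qquad\pi_B=\frac{wg_B}{1-g_B},\qquad\zeta=\frac{\dot w}{w},\qquad\xi=w\zeta^2.$$

Then $\sqrt\xi\le\sum_B\sqrt{\pi_B\eta_B}$. Hölder's inequality gives $\xi^2\le\theta E^2$, where

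$$\theta=\frac1d\Big(\sum_B\pi_B^{2/3}\omega(g_B)^{-1/3}\Big)^3,\qquad E^2=d\sum_B\omega(g_B)\eta_B^2.$$

We have $\pi_B\le g_B$, $\pi_B\le g_Be^{1-a}$ and $\pi_B=wg_B+\pi_Bg_B$. The last two relations give

$$\sum_B\pi_B^{2/3}\le d^{1/3}(wa)^{2/3}+2ae^{-2a/3}.$$

Using $\omega(g)^{-1/3}\le1+(t/g)^{2/3}+(g/s)^{1/3}$, we obtain

$$\theta^{1/3}\le(wa)^{2/3}+d^{-1/6}+4d^{-1/24}ae^{-2a/3}.$$

Now $wa\le w\log(1/w)\le1/e$ and $\lambda_j(a)\le dr$. Also $\theta=O(a+d^{-1/2})$. Therefore

$$\theta\le e^{-2}+o(1),\qquad\theta=o(1)\text{ on }\{w\le1/L\},\qquad\lambda_j(\theta)=O(d^{-1/2}). \tag{7}$$

Let $Q_A=\sum_{j\in A}\|E_{j,A}\|^2$. Then $\sum_AQ_A\le d^2P$. By the definition of $r$, it suffices to prove for each $A$ that

$$\sum_{i\in A}\lambda_i\big(\omega(g'_i)(\eta'_i)^2\big)\le\big(2(1-\tfrac1k)e^{-2}+o(1)\big)\,r\,Q_A. \tag{8}$$

We drop the index $A$. By homogeneity we may take $Q_A=1$. Then $\sum_j\lambda_j(\xi_j^2)\le e^{-2}+o(1)$.

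**Step 2: splitting the perturbation.** Let $\mathbb E$ denote expectation under $\prod_j\rho_j\lambda_j$. We have

$$\dot g'_i=\mathbb E\Big[f\sum_{j\ne i}(\zeta_j-\mathbb E\zeta_j)\,\Big|\,x_i\Big].$$

Split $\zeta_j=\zeta_j^\flat+\zeta_j^\sharp$, where $\zeta^\sharp_j=\zeta_j\mathbf 1\{|\zeta_j|>L\}$. This splits $\dot g'_i$ into two parts, with associated quantities $\eta^\flat_i$ and $\eta_i^\sharp$.

Put $I^\flat=\sum_j\mathbb E(\zeta_j^\flat)^2$ and $I^\sharp=\sum_j\mathbb E(\zeta_j^\sharp)^2$. By (7) and Cauchy–Schwarz,

$$I^\flat\le z^{-1}\sum_j\lambda_j(\xi_j)\le z^{-1}\Big(\sum_j\lambda_j(\theta_j)\Big)^{1/2}=O(d^{1/4}).$$

We claim that $I^\sharp=o(1)$. Where $|\zeta_j|>L$ and $w_j>1/L$ we have $\xi_j\le\xi_j^2/L$, so these points contribute $O(1/L)$. The sets $\{w_j\le1/L\}$ have total $\lambda$-measure at most $2kdr\le2$, by Markov's inequality applied to $1-w_j$. By (7) and Cauchy–Schwarz they contribute $o(1)$.

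**Step 3: the size of the output weights.** For a probability measure $\nu$ and $0<f\le1$, Jensen's inequality gives

$$\nu(fY)\le\nu(f)\log\frac{\nu(e^Y)}{\nu(f)}. \tag{9}$$

Let $n_i=\min\{1,g_i'/t\}$. Then $\sum_i\lambda_i(n_i)\le kr/t\le d^{1/4}$ and $e^{n_i}\le1+2n_i$. Apply (9) with $\nu=\lambda$ and $Y=\sum_in_i$ to get

$$\sum_i\lambda_i(g_i'n_i)\le z^{1-k}\lambda(fY)\le r\big(\log(1/p)+2d^{1/4}\big)=O(rd^{1/4}). \tag{10}$$

Since $\omega(g_i')\le n_i^2\le g_i'n_i/t$, it follows that

$$\sum_i\lambda_i(\omega(g_i'))=O(d^{-1/2}). \tag{11}$$

**Step 4: the bounded part.** Let $H=\sum_{j\ne i}(\zeta_j^\flat-\mathbb E\zeta_j^\flat)$ and $b=2L+\sqrt{I^\flat}=O(d^{1/8})$. The summands are independent, centered and bounded by $b$. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ therefore gives $\mathbb Ee^{\pm H/b}\le e$.

Write $g=g_i'(x_i)$ and $\dot g=\mathbb E[fH\mid x_i]$. By (9), $|\dot g|\le bg\log(e/g)$. Since $\dot g$ is a covariance, we also have $\dot g^2\le g(1-g)b^2$. Hence

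$$\eta^\flat_i=\frac{\dot g^2}g+\frac{\dot g^2}{1-g}\le2b^2g\log^2(e/g).$$

By considering $g\ge t$ and $g<t$ separately, we find $g\,\omega(g)\le sn_i^2$ and $n_i\log^4(e/g)=O(L^4)$. Thus (10) gives

$$\sum_i\lambda_i\big(\omega(g_i')(\eta_i^\flat)^2\big)=O(b^4sL^4rd^{1/4})=O(rd^{-1/8}L^4)=o(r). \tag{12}$$

**Step 5: the unbounded part.** Let $h_j=\zeta_j^\sharp-\mathbb E\zeta_j^\sharp$ and $H_i=\sum_{j\ne i}h_j$. Split $\eta_i^\sharp$ into two fractions as in Step 4, and apply Cauchy–Schwarz to each. This gives

$$\eta_i^\sharp\le\mathbb E[fH_i^2\mid x_i]+g_i'I^\sharp.$$

Put $v_j=\rho_jh_j^2$ and $\chi_j=\rho_jh_j$. Take $u_i=\sqrt{\omega(g_i')}\,\phi_i$, with $\phi_i\ge0$ and $|\phi|\le1$. Expanding $H_i^2$, we obtain

$$\sum_i\langle u_i,\eta_i^\sharp\rangle\le\big\langle f,\ T(u,v)+T(u,\chi,\chi)+I^\sharp T(u)\big\rangle. \tag{13}$$

We have $|u|\le1$, and $u^\parallel=o(1)$ by (11). Next, $v^\parallel\le I^\sharp/z=o(1)$ and $|\chi|^2\le I^\sharp/z=o(1)$. Since $\chi_j\perp1$, (4) gives $\chi^\parallel\le|\chi|\sqrt{kdr}=o(1)$. Finally, Minkowski's inequality gives

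$$|v|^{1/2}\le\Big(z^{-2}\sum_j\lambda_j(\xi_j^2)\Big)^{1/4}+\Big(z^{-1}\sum_j(\mathbb E\zeta_j^\sharp)^4\Big)^{1/4}\le e^{-1/2}+o(1).$$

Moreover $\|f\|^2R^2\le pz^{-k}=r/z$. By Proposition 3.3, the right side of (13) is at most $\sqrt r\,\big(\sqrt{2(1-1/k)}/e+o(1)\big)$. Taking the supremum over $\phi$ yields

$$\sum_i\lambda_i\big(\omega(g_i')(\eta_i^\sharp)^2\big)\le\big(2(1-\tfrac1k)e^{-2}+o(1)\big)r.$$

The left side of (8) is the fourth power of a weighted $L^4$ norm of $\dot g'$. The triangle inequality and (12) now prove (8).

**Step 6: integration.** For large $d$ we have shown that $P'\le(1-\epsilon/2)P$. On the initial segment, $g\ge\min(\tau,1-\tau)|\dot g|$ and $g(1-g)\ge\tau(1-\tau)\dot g^2$. Thus $\eta\le1/(\tau(1-\tau))$ initially. At all times $\omega(g)\eta^2\ge s\dot g^4$. Therefore the $n$th iterate satisfies

$$\|\dot g\|_\infty\le C(1-\epsilon/2)^{n/4}\big(\tau(1-\tau)\big)^{-1/2},$$

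where $C$ depends only on the graph, $d$ and $\lambda$. This is integrable in $\tau$, and gives the hypothesis of Proposition 3.2.

For general $f_A$ and general endpoints $g\in\mathcal G$, use $(1-\gamma)f_A+\gamma p$ and $(1-\gamma)g+\gamma r$. The certificate and $C$ do not change. Letting $\gamma\downarrow0$ for each fixed $n$ gives the same bound. □

### 5.2 Oscillation Above the Threshold

We now construct examples on which LBP fails. They use hard constraints that are all satisfied by the all-zero configuration. By induction every message is positive at $0$, so LBP is always defined.

**Pinning a Node**

Fix $p$. Call $y\in(0,1)$ *attainable* if the following holds for any nonzero label $x$ of mass $y$ at a node $i$. One can attach to $i$, through one constraint, a finite tree whose message $g$ to $i$ eventually equals $\mathbf 1_{\{x\}}$. The tree must have order at most $k$, degree at most $\Delta$, and all $p_A\le p$. We also call $0$ attainable.

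Given an attainable $y<1/d$, take a node with labels $0,1,\dots,d$ of masses $1-dy,y,\dots,y$. Attach $d$ trees that remove the nonzero labels. For $y=0$, take a node whose only label is $0$. This *pinned node* can join one more constraint, and its cavity law toward that constraint is eventually the point mass at $0$.

Consider the constraint that is violated when $x_i=x$ and $k-1$ pinned nodes all equal $0$. It shows that every $y'<1$ with $y'\le p/(1-dy)^{k-1}$ is attainable.

Put $\varphi(y)=y(1-dy)^{k-1}$. If $0<y_0<1/d$ and $p>\max_{[0,y_0]}\varphi$, then $y_0$ is attainable. Indeed, the first step gives a positive value, and each later step multiplies it by a fixed factor greater than one until $y_0$ is reached. The function $\varphi$ increases up to its maximum at $y=1/(kd)$.

**An Oscillating Core**

Fix $2\le m\le k$ and an attainable $y<1/d$. Put binary nodes at the points of $\{1,\dots,m\}^\Delta$, with odds $\lambda_i(1)/\lambda_i(0)=\Lambda/(m-1)$. To each axis-parallel line assign a constraint on its $m$ nodes and on $k-m$ new pinned nodes. It is violated when at least two nodes of the line equal $1$ and all its pinned nodes equal $0$. By a union bound,

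$$p_A\le\frac{m\Lambda^2}{2(m-1)}(1-dy)^{k-m}. \tag{14}$$

By symmetry, the cavity odds of the binary nodes at time $n$ have a common value $Y_n/(m-1)$. From a time $n_0$ that does not depend on $\Lambda$, the pinning has taken effect and

$$Y_{n+1}=\Lambda(1+Y_n)^{-d}.$$

This map is injective. Its fixed point solves $Y(1+Y)^d=\Lambda$, and its slope there is $-dY/(1+Y)$. The fixed point is therefore repelling when

$$\Lambda>\Lambda_c=\frac{d^d}{(d-1)^{d+1}}=(1+o(1))\frac ed.$$

For such $\Lambda$, convergence requires $Y_{n_0}$ to equal the fixed point. Now $Y_{n_0}$ is a rational function of $\Lambda$. It cannot satisfy $Y(1+Y)^d=\Lambda$ identically, because the left side would have degree divisible by $d+1$. So LBP fails to converge for all but finitely many $\Lambda>\Lambda_c$.

**Proof of Proposition 5.1:** The lower bounds on $p^*$ were proved in Section 5.1.

Suppose $k\ge3$ and $p>\varphi(1/(kd))$. Every $y<1/d$ is then attainable. Take $m=2$ and $y$ so close to $1/d$ that (14) is at most $p$ for all $\Lambda\le2\Lambda_c$. This proves $p^*\le\varphi(1/(kd))$, and hence (a). It also proves (b) when $r_*=1/(kd)$, a case that forces $k\ge3$ for large $d$.

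Otherwise $r_*=e^2k/(2(k-1)d^2)<1/(kd)$. Let $p=(1+\epsilon)\hat p=(1+\epsilon)\varphi(r_*)$, so that $y=r_*$ is attainable. Take $m=\min\{k,\lceil\sqrt d\,\rceil\}$ and $\Lambda=(1+o(1))\Lambda_c$ above $\Lambda_c$, avoiding the exceptional values. Then $m/(m-1)=(1+o(1))k/(k-1)$ and $mdr_*\to0$, uniformly in $k$. So the right side of (14) is $(1+o(1))\hat p$, which is at most $p$ for large $d$. □

The case $k=m=2$ also shows that the exponent two in Section 4 is optimal. There $\sum_{A\ni i}\|f_A\|_{L^\alpha}\le\Delta\Lambda^{2/\alpha}$, which tends to zero for $\Lambda=O(1/d)$ and any $\alpha<2$.

## 6 Multiple Phase Case

Here we check that the new conditions do not imply uniqueness of the Gibbs measure.

**Pairwise Models**

Suppose each node has a label $0$ of mass at least $1-\epsilon$, and $\Phi_{ij}(0,0)=0$. Then $\sigma_{ij}\le\sqrt{2\epsilon}$. If $256\Delta\sqrt{2\epsilon}<1$, Proposition 4.2 gives convergence whatever the other values of the potentials are.

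For instance, take a $\Delta$-regular graph with $\Delta\ge3$, labels $\{0,1\}$, $\lambda_i(1)=\epsilon$ and $\Phi_{ij}=J\mathbf 1\{x_i\ne x_j\}$. Constant cavity odds $Y$ are updated to

$$\frac{\epsilon}{1-\epsilon}\left(\frac{Y+e^{-J}}{e^{-J}Y+1}\right)^{d}.$$

This bounded map lies above the diagonal at $Y=0$ and below it at $Y=1$. For large $J$ it lies above the diagonal again at $Y=e^{J/2}$. So LBP has at least two fixed points, and by [17] the computation tree has multiple phases. In particular, our restriction on the initial messages cannot be dropped.

**Satisfiability**

**Proposition 6.1** *LBP converges on every $k$-SAT formula, $k\ge2$, with uniform $\lambda$ and degree at most $2^k/(20k)$. If every variable occurs with both signs, the computation tree has more than one Gibbs measure.*

**Proof:** The first claim is Proposition 4.4 with $p_A=2^{-k}$ and $q_A=2$.

For the second, choose a value at the root and a clause that this value satisfies. Set the other variables of the clause so that they do not satisfy it. Each of them occurs with the opposite sign in a child clause, so the procedure can be repeated indefinitely. Satisfy all remaining clauses, from the top down, through their child variables.

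The values of this assignment at any depth force the chosen value at the root. A subsequential limit of the corresponding conditional measures is a Gibbs measure under which the root takes that value almost surely. Either value can be chosen. □

For comparison, Gibbs uniqueness for random $k$-SAT ends at average degree $(2+o(1))\log k$ [1, 12].

## 7 Conclusions

We have weakened the condition of Tatikonda and Jordan, and the pairwise spectral condition of Mooij and Kappen, by charging rare penalties in mean square. The resulting tests cover hard constraints and models with multiple phases. For bounded order and degree we have identified the convergence threshold, exactly when $k\ge15\Delta$ and asymptotically for all $k$.

We have not optimized the constants $512$, $1/10$ and $15$. Our tests do not replace model-specific proofs of uniqueness, or the refinements in [13] for strong local evidence. The exact value of $p^*(k,\Delta)$ for $k<15\Delta$ remains open.
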